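# How Many Features Must a Spike See? When Feature Grouping Meets Color Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

The spiking graph encoder SpikeGCL saves memory by cutting the node features into groups and giving each group to a separate graph neural network (GNN). This work asks how many features a group must contain to retain a distinction that an $L$-layer GNN draws from all of them. On graphs of degree at most $D$, the answer does not depend on the number of nodes or features. It grows exponentially in $L$, and we determine the base up to an additive constant: it is $\log_2D-\log_2\log_2D$ for sum or mean aggregation, and $\sqrt D$ for max aggregation. On $N$-node graphs, for sum or mean aggregation, we find the depth at which $k$ features first become necessary. It is a logarithmic integral, up to $O(\log\log\log N)$ layers. In contrast, distinctions that involve a constant fraction of the features need groups of size only $\Theta(L\log D)$.

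## 1 Introduction

Spiking neural networks (SNNs) consume sequences, and a static graph does not come as one. Earlier graph SNNs present the same graph $T$ times (Zhu et al., 2022). SpikeGCL (Li et al., 2024) instead splits the $d$ features into $T$ groups. A *peer* GNN processes each group, and a final layer of spiking neurons turns the $T$ outputs into a binary code.

This design can lose information in two places. One is binarization, which Li et al. analyze. The other is grouping, because features from different groups meet only after all messages have been passed. A node with neighbors labeled $00$ and $11$ looks, in either coordinate alone, like a node with neighbors labeled $01$ and $10$. Larger groups repair this example, which raises the question:

> *How many features must be seen together to preserve a distinction made by an $L$-layer GNN?*

**Present work.** We call this number the *feature arity*. For one layer with sum aggregation, a classical halving argument bounds it by $\log D+1$. (All logarithms are binary.) Iterating gives $(\log D+1)^L$, and the corresponding bound for max aggregation is $D^L$. We show that neither base is the true one, because two consecutive layers cannot both be extremal.

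Our contributions are the following:

- We express the worst-case separation guarantee of a grouped spiking encoder exactly in terms of feature arity, for both fixed and random groups.
- We determine the growth rate of the arity, up to an additive constant, for sum, mean and max aggregation.
- We determine the trade-off between arity, depth and graph size.
- We prove a tight and much smaller bound for robust distinctions.

Two remarks delimit these results. (i) The lower bounds for sum and mean come from graph automorphisms, so deeper peers, attention and higher-order GNNs do not avoid them. (ii) We study the encoder of Section 4 of Li et al., which has a single spiking layer. Their appendix analyzes a different network, with spikes after every layer.

## 2 Related Work

**Expressiveness of GNNs.** Message passing separates the same nodes as color refinement (Morris et al., 2019; Xu et al., 2019). Aamand et al. (2022) show that messages of $O(\log N)$ bits suffice, but their bits are hashes of entire labels. The towers of Gilmer et al. (2017) split the hidden state into groups and remix them after each round. Nerem et al. (2026) study the effect of adding random features, whereas we withhold given ones.

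**Witness sets.** Two different multisets of at most $D$ vectors differ in a projection to at most $\log D+1$ coordinates, and the two parity classes of a cube show that this is tight. Versions appear in Frankl and Pach (1983) and Kushilevitz et al. (1996). The linear bound for sets is closely related to the theorem of Bondy (1972). These results cover the case $L=1$. Our recursion uses their halving idea, in the manner of Hopcroft's (1971) smaller-half rule. The new step is to bound the cost of many halving sequences jointly.

**Parity gadgets.** Our cubes are variants of the gadgets of Cai, Fürer and Immerman (1992). Grohe (1999) used such gadgets to simulate Boolean gates, and Berkholz and Nordström (2016) used parity systems to bound the number of refinement rounds. A binary tree of AND gadgets gives arity $2^{\Omega(L)}$, and linear arity at depth $O(\log N)$. We obtain the optimal base and the optimal depth. We know of no earlier study of feature arity beyond one layer.

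## 3 Preliminaries

**Problem formulation.** Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf X)$ be an undirected graph with $N$ nodes, neighborhoods $\mathcal N_v$ and features $x_v\in\mathbb R^d$. For $F\subseteq[d]$, define colors by

$$
c_F^0(v)=x_v|_F,\qquad c_F^{l}(v)=\Big(c_F^{l-1}(v),\ \mathrm{AGG}\,\{\!\{c_F^{l-1}(w):w\in\mathcal N_v\}\!\}\Big).
$$

Here AGG retains the multiset (*sum*), its relative frequencies (*mean*), or its underlying set (*max*). The color $c_F^L(v)$ determines the output at $v$ of any $L$-layer GNN that uses this aggregator and the features $F$. With one-hot messages and unrestricted updates, such a GNN computes the color.

We say that $F$ *separates* $u,v$ if $c_F^L(u)\ne c_F^L(v)$. Two facts follow by induction.

- **(C1)** If $F'\subseteq F$ and $l'\le l$, then $c_F^l$ determines $c_{F'}^{l'}$.
- **(C2)** For $l\geq1$, we have $c_F^l(a)=c_F^l(b)$ if and only if $x_a|_F=x_b|_F$ and the aggregated $c_F^{l-1}$-colors of their neighbors agree.

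**Spiking neural networks.** Given groups $F_1,\dots,F_T$, peer $t$ computes a current $h_v^t$ from $(\mathcal V,\mathcal E,\mathbf X|_{F_t})$. An integrate-and-fire (IF) neuron adds its current to its potential, emits a 1 if the potential reaches $V_{\rm th}$, and is then reset. The code $z_v$ concatenates the spikes of node $v$. Neuron parameters and initial potentials are the same at all nodes.

## 4 Feature Arity of Grouped Encoders

We first identify what the spike code can separate (§4.1). We then define the arity (§4.2) and show that it governs the choice of groups (§4.3).

### 4.1 Separating nodes with spikes

**Lemma 1.** *Let the peers be $L$-layer GNNs. If no group separates $u,v$, then $z_u=z_v$. Conversely, for every graph there are peers, followed by $\lceil\log N\rceil$ IF neurons, such that $z_u\neq z_v$ whenever some group separates $u,v$.*

*Proof.* In the first case $u$ and $v$ receive the same sequence of currents. For the converse, let peer $t$ output $V_{\rm th}$ times a binary name of $c^L_{F_t}(v)$. Neurons at potential zero emit this name and return to zero. ∎

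Thus the membrane potential, although it carries information across time steps, cannot restore a distinction lost by grouping.

### 4.2 Measuring what a group must see

If $[d]$ separates $u,v$, the **arity** of the pair is the least size of a set that separates it. Let $A(D,L)$ be the largest arity over all graphs of degree at most $D$, with any number of nodes and features.

For sum aggregation we also consider robust pairs. The *computation tree* of $v$ has one node for each walk of length at most $L$ from $v$, labeled by the features of its endpoint. A set $F$ fails to separate $u,v$ exactly when some isomorphism of their rooted computation trees preserves the features in $F$. The pair is **$\varepsilon$-robust** if every isomorphism of the unlabeled trees matches two labels that differ in at least $\varepsilon d$ coordinates.

### 4.3 Choosing the groups

**Proposition 1.** *Let $k=A(D,L)\le d$, and consider graphs of degree at most $D$ with $d$ features.*

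1. *A family of groups, possibly overlapping, preserves every separation on every such graph if and only if each $k$-subset of $[d]$ lies in a group.*
2. *For a uniformly random partition into $T$ groups of size $d/T$, the least probability with which a separable pair remains separated is exactly*
$$T\binom{d/T}{k}\Big/\binom dk\ \le\ T^{1-k}.$$

*Proof.* Every separable pair is separated by some $k$-set $S$, and hence by any group containing $S$. Conversely, fix a $k$-set $S$. Take a pair of arity $k$, place a smallest separating set of features in the positions $S$, and set all other features to zero. A group separates this pair if and only if it contains $S$. The displayed expression is the probability that a fixed $k$-set lies in one group. ∎

## 5 Theoretical Guarantees

The next theorem summarizes our results. Theorems 2–5 in Appendix A give the explicit bounds.

**Theorem 1 (Informal).**

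1. *For sum and mean aggregation, $A(D,L)=(\log D+O(1))\,(\log D-\log\log D+O(1))^{L-1}$.*
2. *For max aggregation, $A(D,L)$ grows exponentially in $L$ with base $\sqrt D+O(1)$.*
3. *For sum and mean aggregation on $N$-node graphs, arity at least $k$ first occurs at depth*
$$\int_{\log(N/k)}^{\log N}\frac{dt}{\log t}+O(\log\log\log N).$$
4. *For sum aggregation and a small fixed $\varepsilon>0$, the largest arity of an $\varepsilon$-robust pair is $\Theta(L\log D)$.*

The two bases have a common explanation. To multiply the arity by $r$ at every layer, a node must carry $r$ bits, each hidden behind $r$ bits of the next layer. Hiding one bit costs about $2^r$ neighbors under sum aggregation and about $r$ under max aggregation. The degree budget then gives $r2^r\approx D$ and $r^2\approx D$. The upper bounds show that sharing neighbors between bits gains at most an additive constant in $r$.

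## 6 Examples

**A loss that persists for every $T$.** Take two three-node paths whose centers $u,v$ have features $(0,0)$. The leaves of $u$ have features $(0,0),(1,1)$, and those of $v$ have $(1,0),(0,1)$. A two-layer graph convolutional network (GCN) of width one, with weights $(1,-1)^\top$ and $1$, outputs $0$ at $u$ and $1/(2\sqrt6)$ at $v$.

Pad with zero features so that $d=T\ge2$, and use singleton groups. Every peer sees two isomorphic paths, so $z_u=z_v$. Any readout of the code therefore errs by at least $1/(4\sqrt6)$ at $u$ or $v$. In particular, the $1/T$ approximation rate stated by Li et al. does not hold for their encoder with a single spiking layer.

**Benchmark-sized groups.** On their two largest datasets, Li et al. have $d=128$ and $T\ge8$, so a group has about 16 features or fewer. For $D=64$, Theorem 2 gives arity at least 24 with two layers and at least 96 with three. The first example has only 162 nodes, and no choice of 16-feature groups separates its pair.

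## 7 Conclusion

Binarization need not cost a grouped spiking encoder any separating power, while the cost of grouping is measured exactly by feature arity. In the worst case, the necessary group size is exponential in depth, with a base that depends strongly on the aggregator. For robust distinctions it is linear in depth, and random groups attain this order.

## A Theory and Proof

### A.1 Sum and mean aggregation

Define $\rho$ by $\rho2^\rho=D$, so that $\rho=\log D-\log\log D+o(1)$.

**Theorem 2.** *For $D\ge8$, $L\ge1$, and sum or mean aggregation,*

$$
\lfloor\log D\rfloor\,\lfloor\rho\rfloor^{L-1}\ \le\ A(D,L)\ \le\ (\log D+3)(\rho+3)^{L-1}.
$$

The upper bound is algorithmic. Put $\mu_a(B)=|\mathcal N_a\cap B|$ for sum aggregation. For mean aggregation divide by $|\mathcal N_a|$, taking $\mu_a=0$ if $a$ is isolated.

We maintain a growing set $F$, initially empty. *Current* colors and color classes refer to this $F$, and *full* ones refer to $[d]$. The following procedure is called only when $a,b$ have equal current colors and different full colors at depth $l$. It returns with $c_F^l(a)\ne c_F^l(b)$.

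> **Algorithm 1.** Separate$(a,b,l)$
>
> 1. If $x_a\ne x_b$, add to $F$ a coordinate in which they differ, and return.
> 2. Give each node the sign of $\mu_a-\mu_b$ on its full depth-$(l-1)$ class. Let $B$ be the current depth-$(l-1)$ class of a node with nonzero sign.
> 3. While $c_F^l(a)=c_F^l(b)$:
>    - choose a positive node $y\in B$ and a negative node $z\in B$;
>    - call Separate$(y,z,l-1)$;
>    - replace $B$ by the lighter of the current depth-$(l-1)$ classes of $y$ and $z$.

In this subsection, "lighter" refers to the measure $\mu_a$.

If step 2 is reached, then $l\ge1$, and a node with nonzero sign exists by (C2). At the start of each iteration, $\mu_a(B)=\mu_b(B)$, and $B$ is a union of full classes, at least one of which has nonzero sign. Hence both signs occur in $B$, and $\mu_a(B)>0$. The recursive call is therefore legitimate. After it, the classes of $y$ and $z$ are disjoint subsets of $B$. So $B$ shrinks strictly and the loop terminates.

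The sets $B_1\supsetneq\dots\supsetneq B_p$ on which the loop body starts form the **chain** of the call. The call has one child for each of them. Their weights at least halve at each step, so $p\le\log D+1$. The next lemma bounds several chains at once.

**Lemma 2.** *Consider $q\geq1$ non-leaf calls with the same parameter $l$. Let $w$ be a measure on $\mathcal V$ of total mass at most $W$, where $W\ge q$. Suppose $w$ is at least 1 on every set of their chains, and at least halves at each step of each chain. Then the chains contain at most $q\log(8W/q)$ sets in total.*

*Proof.* The calls do not overlap in time. List their sets chronologically as $E_1,E_2,\dots$. Since $F$ only grows, a later set is either contained in or disjoint from an earlier one.

Suppose that $i<j$, that $E_j$ meets $E_i$, and that $E_j$ is not the first set of its chain. Then $E_{j-1}\supseteq E_j$ also meets $E_i$, so $E_{j-1}\subseteq E_i$. Hence $w(E_j)\le w(E_i)/2$.

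It follows that the non-first sets with weight in $[2^s,2^{s+1})$ are pairwise disjoint. There are at most $W2^{-s}$ of them, and at most one in each chain. Write $J=\lceil\log(W/q)\rceil=\log(W/q)+\delta$. The total number of sets is at most

$$
q+\sum_{s\ge0}\min(q,W2^{-s})\le q+qJ+2^{1-J}W=q\Big(1+\log\frac Wq+\delta+2^{1-\delta}\Big).
$$

By convexity, $\delta+2^{1-\delta}\le2$ on $[0,1]$. ∎

The children of a call work in different neighborhoods. Nevertheless, all their chains can be measured in a single one.

**Lemma 3.** *A call with $q\ge1$ non-leaf children has at most $q\log(8D/q)$ grandchildren.*

*Proof.* Let the call have parameter $l$, chain $B_1,\dots,B_p$, and children $(y_s,z_s,l-1)$ for $s\le p$. Put $y^*=y_p$.

Let $E$ belong to the chain of child $s$, and let $F'$ be the value of $F$ when that child's loop body starts on $E$. Then $E$ is a class of $c_{F'}^{l-2}$, and $c_{F'}^{l-1}(y_s)=c_{F'}^{l-1}(z_s)$.

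If $s<p$, then $y^*\in B_{s+1}$, which is the class of $y_s$ or $z_s$ for a superset of $F'$. By (C1),

$$c_{F'}^{l-1}(y^*)=c_{F'}^{l-1}(y_s).$$

This also holds trivially for $s=p$. In both cases $\mu_{y^*}(E)=\mu_{y_s}(E)>0$.

The measure $w(\cdot)=|\mathcal N_{y^*}\cap\cdot\,|$ is a constant multiple of $\mu_{y^*}$. It is therefore a positive integer on every set of these chains, and it at least halves along each chain. Since $q\le\log D+1\le D$, Lemma 2 applies with $W=D$. ∎

For the lower bound we use a **cube tree**. Fix $r_0=1$ and integers $r_1,\dots,r_L\ge2$.

- A cube of level $i$ is a set of nodes identified with $\{\pm1\}^{r_i}$. There is one cube $\{u,v\}$ of level 0.
- Each cube $C$ of level $i<L$ has its own child cubes $C_1,\dots,C_{r_i}$ of level $i+1$.
- Nodes $a\in C$ and $b\in C_j$ are adjacent if $a_j=\prod_h b_h$. There are no other edges.

Let $\sigma_{C,j}$ be the function equal to coordinate $j$ on $C$ and to zero elsewhere. The features are the functions $\sigma_{C,j}$ with $C$ of level $L$. There are $r_1\cdots r_L$ of them.

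**Lemma 4.** *In the cube tree, the set of all features separates $u,v$ at depth $L$. For each feature, some automorphism exchanges $u,v$ and preserves all other features. Hence the pair has arity $r_1\cdots r_L$.*

*Proof.* Put $\chi_C=\prod_j\sigma_{C,j}$. Let $C$ have level $i<L$, and consider $\sum_{b\in\mathcal N_a}\chi_{C_j}(b)$.

- If $a\in C$, the sum is $a_j2^{r_{i+1}-1}$.
- If $a$ lies in a child of $C_j$, its neighbors in $C_j$ form a facet of that cube. The sum vanishes because $r_{i+1}\ge2$.
- No other node has a neighbor in $C_j$.

So $\sigma_{C,j}$ is the sign of this sum, and also of the corresponding mean. By downward induction on $i$, the function $\sigma_{C,j}$ is determined by the full color at depth $L-i$. At level 0 it distinguishes $u$ from $v$.

Now fix a feature. It determines a path of cubes from level 0 to level $L$, together with one coordinate in each cube. Negate these coordinates. For an edge between consecutive cubes of the path, both sides of $a_j=\prod_hb_h$ change sign. For any other edge, neither side does. The map is thus an automorphism. It exchanges $u,v$ and alters only the fixed feature. ∎

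*Proof of Theorem 2.* **Upper bound.** We may assume that $\emptyset$ does not separate $u,v$. Run Separate$(u,v,L)$.

Let $K_i$ be the number of leaves of the recursion tree after it is cut off at depth $i$. Let $n_i\le K_i$ be the number of calls at depth $i$ that have children. Each leaf of the whole tree adds one feature, so the final set has $|F|=K_L$. Moreover $K_0=1$, $K_1\le\log D+1$, and

$$
K_{i+1}=K_i-n_i+\#\{\text{calls at depth }i+1\}.\tag{1}
$$

Define $\lambda$ by $\lambda2^\lambda=8D$, so that $4\le\lambda\le\rho+3$, and put $\gamma=\log e$. The concave function $q\log(8D/q)$ lies below its tangent at $q=\lambda$:

$$q\log(8D/q)\le(\lambda-\gamma)q+\gamma\lambda .$$

For $i\ge1$, sum Lemma 3 over the non-leaf calls at depth $i-1$. This shows that there are at most $(\lambda-\gamma)n_i+\gamma\lambda n_{i-1}$ calls at depth $i+1$. Since $\lambda-\gamma\ge1$, Eq. (1) gives

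$$K_{i+1}+\gamma K_i\le\lambda\,(K_i+\gamma K_{i-1}).$$

Therefore $K_L\le\lambda^{L-1}(K_1+\gamma)\le(\rho+3)^{L-1}(\log D+3)$.

**Lower bound.** Use the cube tree with $r_1=\lfloor\log D\rfloor$ and $r_2=\dots=r_L=\lfloor\rho\rfloor\ge2$. It remains to check the degrees.

A node of level $i$ has $2^{r_{i-1}-1}\le D/2$ neighbors above it if $i\ge1$. It has $r_i2^{r_{i+1}-1}$ neighbors below it if $i<L$, which is at most $D/2$ unless $i=1$. For $i=1$, we use $\log D=\rho+\log\rho\le2\rho-1$ to bound the degree by $1+(2\rho-1)2^{\rho-1}\le D$. Lemma 4 completes the proof. ∎

**Remark 1.** Suppose no group contains all features of the cube tree. By Lemma 4, $z_u=z_v$ for *arbitrary* deterministic permutation-equivariant peers.

Yet a sufficiently wide ReLU GCN with biases and $L+1$ layers separates the pair. Let $\hat A$ be its normalized adjacency matrix with self-loops, and note that degrees are constant on each cube. At level $L$, the function $\hat A\sigma_{C,j}$ is a positive multiple of $\sigma_{C,j}$. At levels $1\le i<L$, we have $\chi_C=\prod_j\operatorname{sign}(\hat A\chi_{C_j})$, because the $j$-th factor is supported on $C\cup C_j$. On a finite set of vectors, every function is a linear combination of ReLU units. Hence the outputs of layer $L+1-i$ can be made to span all $\chi_C$ of level $i\ge1$. One more aggregation gives opposite signs at $u$ and $v$.

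### A.2 Max aggregation

**Theorem 3.** *For $D\ge4$, $L\ge1$, and max aggregation,*

$$(\lfloor\sqrt D\rfloor-1)^L\le A(D,L)\le(\sqrt D+1)^{L+1}.$$

*Proof.* **Upper bound.** Replace steps 2 and 3 of Algorithm 1 as follows. By (C2), after exchanging $a,b$ if necessary, some $y\in\mathcal N_a$ has a full depth-$(l-1)$ color that is absent from $\mathcal N_b$. While $c_F^l(a)=c_F^l(b)$, choose $z\in\mathcal N_b$ in the current depth-$(l-1)$ class of $y$, and call Separate$(y,z,l-1)$. No $z$ is used twice. So a call has at most $D$ children, and all of them involve the same node $y$.

To count its grandchildren, track the number of current depth-$(l-2)$ classes that meet $\mathcal N_y$. This number never decreases and is at most $D$.

A grandchild under the child $(y,z,l-1)$ separates two nodes of $\mathcal N_y\cup\mathcal N_z$ that were in one class. Unless it is the last grandchild under that child, $y$ and $z$ still have equal colors afterwards. The new classes of both nodes then meet $\mathcal N_y$, so the tracked number increases.

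A call with $q$ non-leaf children thus has at most $q+D$ grandchildren. Eq. (1) gives $K_{i+1}\le K_i+DK_{i-1}$, with $K_0=1$ and $K_1\le D$. Since $(\sqrt D+1)^2\ge(\sqrt D+1)+D$, induction yields $K_i\le(\sqrt D+1)^{i+1}$.

**Lower bound.** Put $r_0=1$ and $r_1=\dots=r_L=r=\lfloor\sqrt D\rfloor-1$. Arrange blocks of nodes in the same tree pattern as the cubes, with a block of level $i$ consisting of nodes $0,1,\dots,r_i$.

Join every node of a block $C$ to all nonzero nodes of its child blocks. Also join node $j\geq1$ of $C$ to node 0 of $C_j$. Every degree is at most $(r+1)+(r^2+1)\le D$.

For each block $C$ of level $L$ and each $j\ge1$, create a feature equal to $1$ at node $j$, to $-1$ on the rest of $C$, and to $0$ elsewhere. There are $r^L$ features. We say that this feature lies *below* $(C,j)$. For $C$ of smaller level, the features below $(C,j)$ are those created in the subtree of $C_j$.

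We prove two claims about nodes $0$ and $j\ge1$ of a level-$i$ block $C$, with colors taken at depth $L-i$:

- (a) their full colors differ;
- (b) their $F$-colors agree if $F$ omits a feature below $(C,j)$.

Both are clear for $i=L$. Let $i<L$, and compare the depth-$(L-i-1)$ colors of the neighbors of the two nodes.

If $i\geq1$, both nodes have neighbors at level $i-1$. All nodes of that level share one color, since only zero features lie within distance $L-i-1$ of them and no node is isolated. At level $i+1$ the two neighborhoods coincide, except that node $j$ has the extra neighbor $y$, which is node 0 of $C_j$.

In case (b), induction shows that $y$ has the color of some nonzero node of $C_j$. The two sets of neighbor colors therefore agree.

In case (a), induction shows that $y$ differs from every nonzero node of $C_j$. It also differs from all other neighbors of node 0 of $C$. Indeed, a feature below $(C,j)$ is nonzero within distance $L-i-1$ of $y$, and this holds for none of them. The two sets of neighbor colors therefore differ.

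At $i=0$ the claims give a pair of arity $r^L$. ∎

### A.3 Graphs with $N$ nodes

**Theorem 4.** *Use sum or mean aggregation, and let $2\le k\le N/1024$. The least depth at which some graph with at most $N$ nodes has a pair of arity at least $k$ is*

$$\int_{\log(N/k)}^{\log N}\frac{dt}{\log t}+O(\log\log\log N),$$

*with an absolute implied constant. In particular, arity $\lfloor N/1024\rfloor$ is first reached at depth $(1+o(1))\log N/\log\log N$.*

*Proof.* **Necessity.** Take a pair of arity at least $k$ at depth $L$. Run Algorithm 1, now letting "lighter" refer to cardinality. Each leaf call splits a class of $c_F^0$, so $K_i\le K_L<N$.

Apply Lemma 2, with counting measure and $W=N$, to all non-leaf calls at depth $i$. Since $q\log(8N/q)-q$ increases on $[0,N]$, Eq. (1) gives

$$K_{i+1}\le K_i\log(8N/K_i).$$

Put $\eta_i=\log(16N/K_i)\ge4$. Then $0\le \eta_i-\eta_{i+1}\le\log \eta_i$. For $t\in[\eta_{i+1},\eta_i]$ we have $t\ge \eta_i-\log \eta_i\ge\sqrt{\eta_i}$, and hence $\eta_i\le t+2\log t$. The integral of $1/\log(t+2\log t)$ over this interval is therefore at most 1. As $K_0=1$ and $K_L\ge k$,

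$$
L\ge\int_{\log(16N/k)}^{\log(16N)}\frac{dt}{\log(t+2\log t)}.\tag{2}
$$

**Sufficiency.** Put $k_0=1$ and $\theta_i=\log(N/k_i)$. As long as $k_i<k$, we have $\theta_i>10$, and we set

$$r_{i+1}=\lfloor \theta_i-2\log \theta_i\rfloor\ge3,\qquad k_{i+1}=r_{i+1}k_i .$$

Stop at the first $L$ with $k_L\ge k$. By Lemma 4, the resulting cube tree has a pair of arity $k_L$.

Its level $i+1$ has $k_i2^{r_{i+1}}\le N/\theta_i^2$ nodes. The numbers $\theta_0,\dots,\theta_{L-1}$ exceed 10 and are at least 1 apart. So the graph has at most $2+N\sum_{j\ge10}j^{-2}\le N$ nodes.

For $i\le L-2$ and $t\in[\theta_{i+1},\theta_i]$, we have

$$\theta_i-\theta_{i+1}=\log r_{i+1}\ge\log(t-2\log t-1)>1.$$

Each of these $L-1$ intervals thus contributes at least 1 to the integral in

$$
L-1\le\int_{\log(N/k)}^{\log N}\frac{dt}{\log(t-2\log t-1)}.\tag{3}
$$

For $t\ge10$, the integrands in (2) and (3) both equal $1/\log t+O(1/(t\log t))$. The error term integrates to $O(\log\log\log N)$, and shifting the endpoints in (2) by 4 costs $O(1)$. ∎

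### A.4 Robust distinctions

**Theorem 5.** *Use sum aggregation, and let $D\ge3$ and $L\ge1$. In a graph of degree at most $D$, a uniformly random group of $m$ features fails to separate an $\varepsilon$-robust pair with probability at most $D^{2L+2}e^{-\varepsilon m}$. Conversely, some $0.1$-robust pair in such a graph has arity greater than $L\lfloor\log(D-1)\rfloor/5$.*

*Proof.* Each computation tree has at most $D^{L+1}$ nodes. If two labels differ in at least $\varepsilon d$ coordinates, the group misses all of these with probability at most $e^{-\varepsilon m}$. Take a union bound over pairs consisting of one label from each tree. If no such pair is missed, robustness rules out an isomorphism that preserves the group's features.

For the converse we use the standard link between linear codes and limited independence (Alon, Babai and Itai, 1986). Put $r=\lfloor\log(D-1)\rfloor$, $n=rL$, $d=2n$ and $t=\lfloor n/5\rfloor+1$. With $H$ the binary entropy,

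$$\sum_{i<t}\binom{2n}{i}\le2^{2nH(0.1)}<2^n.$$

We can thus choose the rows of a matrix $M\in\mathbb F_2^{2n\times n}$ greedily so that any $t$ of them are linearly independent. By the same inequality, some $\xi\in\mathbb F_2^{2n}$ has Hamming distance at least $t>d/10$ from the image of $M$.

Take two complete $2^r$-ary trees of height $L$, with roots $u,v$. Address the leaves of each by $s\in\mathbb F_2^n$, using $r$ bits per level. Give leaf $s$ the features $Ms$ in the first tree and $Ms+\xi$ in the second. Internal nodes have zero features. Every leaf label of the second tree is at distance at least $t$ from every label of the first, so the pair is $0.1$-robust.

If $|F|\le t$, then $\xi|_F=(Ms_0)|_F$ for some $s_0$. Translating the addresses by $s_0$ extends to an isomorphism between the two trees that preserves the features in $F$. The arity therefore exceeds $t$. ∎

## B Limitation

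(i) Our results concern worst-case separation and do not predict classification accuracy. For instance, if one group already gives all nodes distinct labels, no separation is lost. (ii) The positive results allow unrestricted message and update functions in the peers. (iii) The additive constants in the bases of Theorems 2 and 3 remain undetermined. (iv) Our lower bounds do not apply to networks that mix the groups before the last message-passing layer, such as those with spiking neurons in every layer.
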